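# Query Learning of Decision Diagrams in an Unknown Order: Width Three Is the Exact Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered binary decision diagrams (OBDDs) can be learned from membership and equivalence queries when the variable order is given. Without the order, width two has been known to be learnable since 1996. This paper determines the largest learnable width. We give a deterministic polynomial-time algorithm that exactly learns width-three OBDDs in an unknown order. We also show that width four is not learnable, with any hypothesis representation, if one-way functions exist and DNF formulas are hard to learn. The algorithm never recovers the order. It rewrites a few input bits at a time until the remaining computation has width two. More generally, it learns diagrams of any constant width whose transitions are permutations or take at most two values, and this condition is also tight.

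## 1 Introduction

Many computations are chains of small components, each of which reads one input and updates a hidden state. The standard Boolean model of such a chain is the OBDD (Bryant 1986), and the number of states is its width. A learner that knows the order in which the inputs are read can identify the chain from queries in polynomial time (Gavaldà and Guijarro 1995).

Much less is known when the order is hidden. Nakamura (2000), in work first presented in 1996, studied this problem for bounded width and solved the case of width two. To our knowledge, widths three and four have been open since then. We settle both.

**Theorem 1 (Necessary and Sufficient Width).** *Fix $w$. Under Assumptions 1 and 2, width-$w$ OBDDs in an unknown order are exactly learnable in polynomial time from membership and equivalence queries if and only if $w\le 3$. The same holds for PAC learning with membership queries. The "if" direction needs no assumption.*

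Two facts explain why width three is tractable:

1. **Long reversible stretches are redundant.** If many consecutive variables can all act as permutations, one of them can be set to a constant while its neighbors compensate.
2. **Without such stretches, the width drops.** Every long enough segment then merges two of the three states, so only one hidden bit passes between segments.

The paper makes three contributions:

1. A deterministic *exact learner* for width three (Proposition 2). It relies on a reset schedule that keeps the cost of wrong guesses polynomial (Section 4).
2. A *matching hardness result* at width four (Proposition 1).
3. An *extension to all constant widths*, in terms of how many values a transition may take (Theorem 2).

Our hypotheses are Boolean circuits, not diagrams. The exponent of the running time is a very large constant, which we have not tried to reduce.

As a preview, suppose that three consecutive variables $x_1,x_2,x_3$ are added to a counter modulo 3. Two bits already reach every residue. We can therefore replace $(x_1,x_2,x_3)$ by $000$, $010$ or $011$, according to its sum, without changing the output. After this replacement, only inputs with $x_1=0$ remain to be learned. Section 5 continues the example.

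## 2 Definitions and Assumptions

Appendix A lists the symbols.

### 2.1 Setting Definitions

**Definition 1 (OBDD).** A *width-$w$ OBDD* on $x_1,\dots,x_n$ consists of a reading order of the variables, two maps $g_i^0,g_i^1:[w]\to[w]$ for each variable, a start state, and a set of accepting states. On input $x$, it applies the maps $g_i^{x_i}$ in reading order. Its output $f(x)$ is 1 exactly when the final state is accepting.

Every state counts toward the width, including a dead state. An *interval* is a set of variables that are consecutive in the hidden reading order. The *index* of $x_i$ is $i$. Indices are known to the learner and are unrelated to the reading order.

**Definition 2 (Learning).** A *membership query* returns $f(x)$ for a chosen $x$. An *equivalence query* submits a circuit $h$. It returns "yes" if $h=f$, and otherwise an arbitrary $x$ with $h(x)\ne f(x)$.

- An *exact learner* uses both kinds of query and obtains "yes" in time $\mathrm{poly}(n)$.
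- A *PAC learner* receives labeled examples from an arbitrary unknown distribution. In time $\mathrm{poly}(n,1/\varepsilon)$, it outputs a circuit that has error at most $\varepsilon$ with probability at least $2/3$. A *PAC learner with queries* may also ask membership queries.

For CNF and DNF formulas, the time may also be polynomial in a given bound on the number of clauses or terms.

We use two standard facts. An exact learner yields a PAC learner with queries (Angluin 1988). The constant $2/3$ can be raised to any constant below 1.

### 2.2 Condition Definitions

Fix $w\ge3$ and put $N=w^w$ and $L=2^{N-1}$.

**Definition 3 (Restriction).** A *restriction* is a vector $\rho\in\{0,1,*\}^n$. Variable $i$ is *free* if $\rho(i)=*$, and then both of its values are *allowed*. Otherwise only the value $\rho(i)$ is allowed. The set of inputs that use only allowed values is $Q_\rho$.

**Definition 4 (Bottleneck and Corridor).** Variable $i$ is a *bottleneck* of $\rho$ if no allowed value $b$ makes $g_i^b$ a permutation. A *corridor* of $\rho$ is an interval with no bottleneck and at least $L$ free variables.

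**Definition 5 (Rule).** A *rule* is a nonempty set $U$ of at most $L$ variables together with a map $\tau:\{0,1\}^U\to\{0,1\}^U$. We require that the variable $i$ of least index in $U$ has the same value $b$ in every output of $\tau$, and we say that the rule *pins $i$ to $b$*.

The input $\tau x$ is obtained from $x$ by replacing $x_U$ with $\tau(x_U)$. The rule is *valid for $\rho$* if all of $U$ is free in $\rho$ and $f(\tau x)=f(x)$ for every $x\in Q_\rho$.

The number of rules is $P=O(n^L)$.

### 2.3 Necessity Assumptions

Only the hardness results use the following assumptions.

**Assumption 1 (One-Way Functions).** There is a one-way function secure against polynomial-size circuits.

**Assumption 2 (Hardness of DNF).** DNF formulas have no PAC learner that uses random examples alone.

**Justification.** Assumption 2 follows from the existence of local pseudorandom generators of every polynomial stretch (Daniely and Vardi 2021, Theorem 3.1). It also follows from the hardness of refuting random $K$-SAT formulas (Daniely and Shalev-Shwartz 2016).

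## 3 Derivations

This section and the next outline the proof of Theorem 1. Appendix B contains the complete proofs. The starting point is that every corridor contains a variable that can be pinned.

**Lemma 1 (Removable Variable).** *Let $I$ be a corridor of $\rho$ with exactly $L$ free variables. There is a rule on a subset of these variables that is valid for every restriction agreeing with $\rho$ on $I$.*

### 3.1 Necessity

Three states suffice to evaluate a CNF formula if each clause reads its own copies of the variables. Membership queries expose this construction, because they can change one copy at a time.

A fourth state prevents that. We replace each copy by a secret block of bits that must all be equal, and we check the block while evaluating the clause. A query that treats the copies of a variable differently almost surely breaks a block and is rejected. A learner for width four therefore learns CNF formulas with queries, and digital signatures then make the queries unnecessary.

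**Proposition 1 (Necessity).** *If width-four OBDDs in an unknown order have a PAC learner with queries, then so do CNF formulas. Under Assumptions 1 and 2, neither class has one.*

### 3.2 Sufficiency

For $1\le r<w$, let $\mathcal C(w,r)$ be the class of width-$w$ OBDDs in which every map is a permutation or takes at most $r$ values. Every OBDD of width at most three can be viewed as a member of $\mathcal C(3,2)$. We prove sufficiency for all of $\mathcal C(w,2)$.

List the values on $x$ of all conjunctions of at most $2L$ literals, including the empty conjunction. Let $\phi(x)\in\{0,1\}^T$ consist of $n$ consecutive copies of this list, so that $T=n^{O(L)}$.

**Lemma 2 (Width Reduction).** *Let the target belong to $\mathcal C(w,2)$, and let $\rho$ have no corridor. There is a width-two OBDD $F$ with $f(x)=F(\phi(x))$ for all $x\in Q_\rho$.*

Width two needs no membership queries. The next lemma is known (Nakamura 2000). We include a proof of the form we use.

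**Lemma 3 (Core Learner).** *There is a deterministic algorithm that maintains a hypothesis on $\{0,1\}^T$ and updates it in polynomial time after any labeled counterexample. If all labels come from one width-two OBDD, it receives at most $M=(2T+1)^2(T+2)$ counterexamples.*

The plan is to apply rules until no corridor remains and then run the core learner. However, the learner cannot see intervals and cannot verify a rule. It must use rules until counterexamples refute them. Withdrawing a pin changes the restriction, which can invalidate every later rule. Section 4 bounds this cascade and gives the following result.

**Proposition 2 (Sufficiency).** *For every fixed $w\ge3$, the class $\mathcal C(w,2)$ in an unknown order has a deterministic exact learner running in time $n^{O(L\log L)}$.*

## 4 Learning Approach

### 4.1 Approach

Put
$$\delta=\frac1{4L},\qquad B=24L,\qquad D=\lceil 4L\ln n\rceil .$$

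The learner keeps $D$ *sieves*. Sieve $d$ gives each variable a *mark* $\mu_d(i)\in\{0,1,*\}$. To *advance* a mark is to change it from $0$ to $1$, or from $1$ to $*$. The marks define restrictions $\rho_0,\dots,\rho_D$. In $\rho_0$ every variable is free, and
$$\rho_d(i)=\begin{cases}\rho_{d-1}(i)&\text{if }\rho_{d-1}(i)\neq *,\\ \mu_d(i)&\text{otherwise.}\end{cases}$$

A *pin* is a pair $(d,i)$ with $\rho_{d-1}(i)=*$ and $\mu_d(i)\ne *$. There are at most $n$ pins. The *candidates* of $(d,i)$ are the rules that pin $i$ to $\mu_d(i)$ and use only variables free in $\rho_{d-1}$. There is always a candidate with $U=\{i\}$. Each pin holds a list of candidates and uses the first one.

To evaluate the *hypothesis* on $x$, apply the rules in use in lexicographic order of $(d,i)$. Call the result $x'$, and output the core learner's prediction on $\phi(x')$.

A rule never alters a variable pinned before it, since that variable is either fixed in $\rho_{d-1}$ or has a smaller index. Hence:
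$$\text{every rule of sieve } d \text{ is applied to a point of } Q_{\rho_{d-1}}, \text{ and } x'\in Q_{\rho_D}.\tag{1}$$

To *refresh* is to refill the list of every current pin with all its candidates and restart the core learner. Refreshing leaves the marks unchanged.

**Algorithm 1 (Stage).** Refresh, and then repeat:

1. Submit the hypothesis. If the answer is "yes", halt the whole learner. Otherwise let $x$ be the counterexample.
2. Query $f$ on $x$ and on the input produced by each rule in turn.
3. If some rule changed the value of $f$, delete the first such rule from its list. If that list becomes empty, advance the mark of its pin and refresh.
4. If no rule changed the value, then $(\phi(x'),f(x'))$ is a counterexample for the core learner, so pass it on. If it is the $(M+1)$-st since the last refresh, the stage *fails* and ends.

### 4.2 Reset Schedule

A mark may have advanced under a restriction that has since changed, so marks must sometimes be reset. Resetting all later sieves after every advance gives only a quasi-polynomial bound. We instead reset on a fixed schedule, with each sieve reset $B$ times as often as the one before it.

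**Algorithm 2 ($\mathrm{Run}(d)$).** If $d=D+1$, execute one stage. Otherwise, set every mark of sieve $d$ to $0$ and call $\mathrm{Run}(d+1)$ exactly $B$ times.

The learner calls $\mathrm{Run}(1)$. During a call of $\mathrm{Run}(d)$, the marks of earlier sieves may advance but are not reset. The analysis follows a nested sequence of calls in which few of these advances matter.

**Definition 6 (Quiet Call).** For a real $m>0$, a completed call of $\mathrm{Run}(d)$ is *$m$-quiet* if there is a family $\mathcal J$ of disjoint intervals such that, during the call:

- **(Q1)** at all times, every corridor of $\rho_{d-1}$ lies inside a member of $\mathcal J$;
- **(Q2)** at most $m$ variables of $\bigcup\mathcal J$ are ever free in $\rho_{d-1}$;
- **(Q3)** the entries of $\rho_{d-1}$ on $\bigcup\mathcal J$ change at most $\delta m$ times in total.

**Lemma 4 (Inductive Step).** *If $d\le D$ and a completed call of $\mathrm{Run}(d)$ is $m$-quiet, then one of its $B$ subcalls is $(1-\delta)m$-quiet.*

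After $D$ applications we reach a stage with no corridor. By Lemmas 2 and 3, that stage cannot fail.

## 5 Minimal Example

Two width-three functions illustrate the two parts of the learner.

**A counter.** Let $f(x)=1$ when $\sum_i x_i\equiv0\pmod 3$. Every map is a permutation, so there are no bottlenecks. Applying the rule from the introduction to successive triples pins $x_1,\dots,x_{n-2}$ to $0$. The core learner is left with a function of two bits.

**An equality check.** Let $f(x)=1$ when all $n$ bits are equal. For $n>L$, no rule is valid for $\rho_0$: a rule that pins a variable to $b$ turns the accepted input $(1-b)^n$ into a rejected one. No rule is needed either. In the diagram with states "all zeros", "all ones" and "dead", every variable after the first is a bottleneck, so Lemma 2 applies directly.

The hardness proof attaches this check to every occurrence of a variable in a CNF formula. Doing so costs one additional state.

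## 6 Discussion

### 6.1 Alternative Condition

Permutations of many states cause the learner no difficulty. What matters is how many states can survive a transition that merges states.

**Theorem 2 (Alternative Necessary and Sufficient Condition).** *Fix $w\ge3$ and $1\le r<w$. Under Assumptions 1 and 2, the class $\mathcal C(w,r)$ in an unknown order has an exact learner if and only if $r\le2$. The same holds for PAC learners with queries.*

In particular, permutation OBDDs of every constant width are exactly learnable in an unknown order, without any assumption.

### 6.2 Prior Knowledge and Queries

The learner needs both kinds of query. Membership queries alone cannot efficiently find the single accepted input of a conjunction of $n$ literals. Without membership queries, width three is as hard as DNF (Ergün, Kumar, and Rubinfeld 1995). Under our assumptions, the picture is now as follows.

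| Available to the learner | Learnable widths |
|---|---|
| Equivalence queries only | $w\le2$ |
| Both queries, order unknown | $w\le 3$ (this paper) |
| Both queries, order given | all $w$ |

### 6.3 Future Work

We do not know whether width three can be learned with a small exponent, or with OBDDs as hypotheses. Our learner does not output a variable order.

## 7 Related Work

**Learning Decision Diagrams.** Gavaldà and Guijarro (1995) learn OBDDs in a given order, building on the automaton learner of Angluin (1987). They also give hardness evidence for producing a minimum diagram under the best order. That evidence concerns the form of the output, whereas Proposition 1 allows any circuit. Learners for multi-terminal diagrams (Nakamura 2023) and tree decision diagrams (Capelli et al. 2026) likewise take the order or tree as given.

The closest work is Nakamura (2000). It learns width two in an unknown order with $O(n^3)$ equivalence queries, and it rules out learning width three from proper equivalence queries alone. Ergün, Kumar, and Rubinfeld (1995) PAC learn width two through decision lists with parity leaves. Our proof of Lemma 3 combines that representation with the standard online method for decision lists (see Helmbold, Sloan, and Warmuth 1990). Bergadano et al. (1997) give query learners for permutation branching programs over certain small groups.

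**Structural Techniques.** Work on pseudorandomness uses the fact that merging layers make width three resemble width two (Steinke, Vadhan, and Wan 2017; Meka, Reingold, and Tal 2019). There, the simplification comes from random restrictions. Here, it must preserve the label of every input. The counting in Lemma 1 is related to the reachable-set argument behind the hitting sets of Braverman et al. (2014). Substitution of equivalent input fragments is studied as a mechanism of generalization by Chang et al. (2025). Our schedule resembles periodic rebuilding in dynamic data structures (Bentley and Saxe 1980).

**Hardness with Queries.** Copying variables to obtain a read-once target is a standard reduction (see Pitt and Warmuth 1990). The use of signatures to neutralize membership queries is due to Angluin and Kharitonov (1995), and Lemma 6 is their argument.

## 8 Conclusion

Width-three OBDDs can be learned exactly in polynomial time without knowledge of their variable order. Under standard assumptions, width-four OBDDs cannot be learned even approximately. At any constant width, the same boundary separates the classes $\mathcal C(w,2)$ from the classes $\mathcal C(w,r)$ with $r\ge3$.

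## Appendix A: List of Symbols

| Symbol | Description |
|---|---|
| $g_i^b$ | Map applied when $x_i=b$ |
| $N=w^w$, $L=2^{N-1}$ | Number of maps on $[w]$; largest size of a rule |
| $Q_\rho$ | Inputs allowed by the restriction $\rho$ |
| $P$ | Number of rules |
| $\phi$, $T$, $M$ | Feature map; its length; mistake bound of the core learner |
| $\mu_d$, $\rho_d$ | Marks of sieve $d$; restriction after sieve $d$ |
| $\delta$, $B$, $D$ | Shrinkage rate; number of subcalls; number of sieves |

## Appendix B: Proofs

### B.1 Preliminaries

**Proof of Lemma 1 (Removable Variable).** For an interval $J\subseteq I$, let $R(J)$ be the set of composite maps of $J$ over all assignments allowed by $\rho$. For empty $J$, it contains only the identity. Since $I$ has no bottleneck, every $R(J)$ contains a permutation.

Suppose that $J$ has a free variable, and let $i$ be its free variable of least index. Let $J_1$ and $J_2$ be the parts of $J$ read before and after $i$. Choose $b$ such that $g_i^b$ is a permutation, and put
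$$R'(J)=\{h_2\circ g_i^b\circ h_1:\ h_1\in R(J_1),\ h_2\in R(J_2)\}\subseteq R(J).$$
Fixing either $h_1$ or $h_2$ to be a permutation shows that
$$|R'(J)|\ge\max\{|R(J_1)|,|R(J_2)|\}.$$

Call $J$ *good* if $R'(J)=R(J)$. Start from $J=I$. While $J$ is not good, replace it by whichever of $J_1,J_2$ has more free variables. Each replacement strictly decreases $|R(J)|$, and it leaves at least $\lfloor k/2\rfloor$ of the $k$ free variables.

After $t\le N-1$ replacements, $J$ thus has at least $2^{N-1-t}\ge1$ free variables and $|R(J)|\le N-t$. If $t=N-1$, then $R(J)$ is a singleton and $J$ is good. So a good interval $J$ exists.

Let $U$ be the free variables of $J$. For each $u\in\{0,1\}^U$, let $\tau(u)$ be an assignment with $x_i=b$ that gives $J$ the same composite map as $u$. Such an assignment exists because $J$ is good. This rule pins the variable of least index in $U$. On every input allowed by $\rho$ on $I$, it preserves the composite map of $J$ and changes nothing outside $J$. It therefore preserves $f$. ∎

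### B.2 Necessity

**Lemma 5 (Hidden Blocks).** *A PAC learner with queries for width four in an unknown order yields one for CNF formulas.*

*Proof.* Let the given learner succeed with probability at least $0.9$. Let $\psi$ be an unknown CNF formula with $m$ variables and at most $s$ clauses. Put $\ell=m+s+\lceil1/\varepsilon\rceil+c$ and $n=ms\ell$. The learner's time bound $q$ on $n$ variables is polynomial in $\ell$. Choose the constant $c$ so that $q\,2^{1-\ell}\le0.1$ always holds.

*The target.* Give each variable $v$ of $\psi$ a public *group* of $s\ell$ input bits. Let $e(x)$ be the input that fills each group $v$ with the bit $x_v$. Partition each group uniformly at random into *blocks* $(v,1),\dots,(v,s)$ of size $\ell$. Define $G(z)=1$ if

- $z$ is constant on every block, and
- every clause $j$ is satisfied when each variable $v$ takes the value of block $(v,j)$.

Then $G(e(x))=\psi(x)$ for every partition.

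*Its width.* First read the blocks $(v,j)$ for which there is no clause $j$ containing $v$. Checking that they are constant needs three states: the two values of the current block, and a dead state.

Then read the remaining blocks clause by clause. Inside a block, the state records the block's first bit and whether the clause is satisfied so far, counting that bit. One value of the bit satisfies the clause, so at most three of the four combinations occur. With the dead state, this makes four states.

A mismatch within a block leads to the dead state, and so does a clause that ends unsatisfied. The input is accepted if the final state is not dead. Hence $G$ has width four.

*The simulation.* Run the learner for at most $q$ steps, turning each example $(x,\psi(x))$ into $(e(x),\psi(x))$. Answer a query of the form $e(x)$ by querying $\psi(x)$. Answer every other query with $0$. This run does not depend on the partition.

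Fix a query $z$ that is not of the form $e(x)$, and a group on which it is not constant. If $G(z)=1$, then the ones of $z$ in this group form a union of blocks. Their number must be $j\ell$ with $0<j<s$. In that case, the probability over the partition that they form such a union is
$$\binom sj\Big/\binom{s\ell}{j\ell}\le\binom sj^{1-\ell}\le2^{1-\ell},$$
where we used $\binom{s\ell}{j\ell}\ge\binom sj^{\ell}$.

By a union bound, all simulated answers agree with $G$ with probability at least $0.9$. In that event, the simulation coincides with a true run on $G$ that uses the same coins and examples. So, with probability at least $0.8$, its output $h$ has error at most $\varepsilon$ on the encoded distribution. Then $h\circ e$ has error at most $\varepsilon$ for $\psi$. ∎

**Lemma 6 (Removing Queries; Angluin and Kharitonov 1995).** *Under Assumption 1, a PAC learner with queries for CNF formulas yields one without queries.*

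*Proof.* Assumption 1 gives a signature scheme with deterministic, stateless signing and verification and the following security. A polynomial-size circuit that sees the public key and the signatures of chosen messages produces a valid signature of a new message with only negligible probability (Rompel 1990; Goldreich 2004, Section 6.4).

Let $\psi,m,s$ be as above. Generate keys with security parameter $m+s+\lceil1/\varepsilon\rceil+c$, for a constant $c$. Let $V(x,\sigma,t)$ be a polynomial-size CNF formula stating that $t$ lists the gate values of an accepting verification of the signature $\sigma$ on $x$. Let $a(x)$ extend $x$ by its signature and these gate values.

Run a learner with success probability $0.9$ on the target $\psi\wedge V$, using the examples $(a(x),\psi(x))$. Answer a query $(x,\sigma,t)$ correctly if $x$ has already appeared in an example, and with $0$ otherwise.

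A wrong answer exhibits a forged signature. Once the labeled example points are fixed, the simulation is a polynomial-size circuit with access to their signatures. For large enough $c$, a wrong answer therefore has probability at most $0.1$. With probability at least $0.8$, the output $h$ gives a hypothesis $h\circ a$ of error at most $\varepsilon$. ∎

**Proof of Proposition 1 (Necessity).** The first statement is Lemma 5. By Lemma 6 and negation, a CNF learner with queries would give a DNF learner without queries. This contradicts Assumption 2. ∎

### B.3 Sufficiency

**Proof of Lemma 2 (Width Reduction).** Cut the reading order into consecutive intervals $I_1,\dots,I_k$, where $k\le n$. Each has exactly $L$ free variables, except $I_k$, which has fewer and may be empty. Put $I_0=\emptyset$.

Let $x\in Q_\rho$ and $1\le j<k$. The interval $I_j$ is not a corridor, so it contains a bottleneck. The map applied at that bottleneck takes at most two values, and hence so does the composite map $h_j$ of $I_j$ on $x$. Let $r_j=0$ if the state after $I_j$ is the least element of the image of $h_j$, and let $r_j=1$ otherwise. Put $r_0=0$ and $r_k=f(x)$.

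The state entering $I_j$ is determined by $r_{j-1}$ and the free variables of $I_{j-1}$. Therefore, for $1\le j\le k$,
$$r_j=\theta_{j,u}(r_{j-1}),$$
where $u$ is the assignment that $x$ gives to the at most $2L$ free variables of $I_{j-1}\cup I_j$. Here $\theta_{j,u}:\{0,1\}\to\{0,1\}$ is a fixed map, defined arbitrarily on arguments that never occur.

The diagram $F$ starts in state $0$ and reads $\phi(x)$ from left to right. In the $j$-th copy of the list, the conjunction describing $u$ applies $\theta_{j,u}$ when it is true and the identity when it is false. All other features apply the identity. For each $j\le k$, exactly one of these conjunctions is true. The final state is thus $r_k=f(x)$. ∎

**Proof of Lemma 3 (Core Learner).** A *test* is one of the $2T$ literals or the constant "true".

*The target as a list.* A map on two states is either constant or of the form $s\mapsto s+c$ over $\mathbb F_2$. List the literals whose maps are constant, from the last variable read to the first, and append "true". Call this list $t_1,\dots,t_K$, where $K\le2T+1$.

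On inputs whose first satisfied test is $t_k$, the final state is a constant plus a sum of functions of single bits. The output on these inputs therefore agrees with an affine function $a_k$ over $\mathbb F_2$.

*The algorithm.* Each test has a *level*, initially 1. It also has a solvable linear system, initially empty, in the $T+1$ coefficients of an affine function. To predict on $z$, choose a satisfied test of least level, breaking ties in a fixed way, and evaluate a fixed solution of its system.

On a counterexample $(z,y)$, add the equation $a(z)=y$ to the system of the chosen test. If the system becomes unsolvable, empty it and raise the test's level by one.

*The bound.* We claim that $t_k$ always has level at most $k$. Suppose that this has held so far for every $k$. An input assigned to $t_k$ at level $k$ satisfies none of $t_1,\dots,t_{k-1}$, since their levels are smaller. Thus $a_k$ solves every equation that $t_k$ receives at level $k$, and its level does not rise further.

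In particular, "true" always has level at most $2T+1$, so no test of higher level is ever chosen. Each new equation is violated by the current solution, so it increases the rank or makes the system unsolvable. A test therefore receives at most $T+2$ counterexamples per level. The total is at most $(2T+1)^2(T+2)$. ∎

**Proof of Lemma 4 (Inductive Step).** All statements refer to the given call. Let $\mathcal J$ witness that it is $m$-quiet. Let $A$ be the set of variables of $\bigcup\mathcal J$ that are ever free in $\rho_{d-1}$, so $|A|\le m$. Call a variable of $\bigcup\mathcal J$ *stable* if its entry in $\rho_{d-1}$ never changes. At most $\delta m$ of these variables are unstable.

Remove all stable bottlenecks of $\rho_{d-1}$ from the members of $\mathcal J$. This splits the members into smaller intervals. Discard those with fewer than $L$ variables of $A$, and call the remaining family $\mathcal J'$. We verify the three conditions for $\mathcal J'$ and $\rho_d$.

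*(Q1).* A value allowed by $\rho_d$ is also allowed by $\rho_{d-1}$. A corridor of $\rho_d$ is thus a corridor of $\rho_{d-1}$ at the same moment. It lies in a member of $\mathcal J$, contains no stable bottleneck, and contains at least $L$ variables of $A$. Hence it lies in a member of $\mathcal J'$.

*(Q2).* Let $a=|A\cap\bigcup\mathcal J'|\le m$. A member of $\mathcal J'$ with $k\ge L$ variables of $A$ contains $\lfloor k/L\rfloor\ge2\delta k$ disjoint intervals, each with exactly $L$ variables of $A$. This gives at least $2\delta a$ disjoint intervals in total. At most $\delta m$ of them contain an unstable variable.

Let $I$ be one of these intervals with no unstable variable. Then $\rho_{d-1}$ never changes on $I$, and $I$ is a corridor with exactly $L$ free variables. Lemma 1 gives a rule that pins some $i\in I\cap A$ to some $b$ and is valid for $\rho_{d-1}$ throughout the call.

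Whenever $\mu_d(i)=b$, each refresh puts this rule in the list of $(d,i)$. By (1), it is never deleted. The mark $\mu_d(i)$ starts at $0$ and so never advances past $b$. Thus $i$ is never free in $\rho_d$.

The number of variables of $\bigcup\mathcal J'$ that are ever free in $\rho_d$ is therefore at most
$$a-(2\delta a-\delta m)=(1-2\delta)a+\delta m\le(1-\delta)m .$$

*(Q3).* For $i\in\bigcup\mathcal J'$, the entry $\rho_d(i)$ changes only when $\rho_{d-1}(i)$ changes, or when $i\in A$ and $\mu_d(i)$ advances. Each mark of sieve $d$ advances at most twice during the call. There are thus at most $\delta m+2m\le3m$ changes in all $B$ subcalls together. Some subcall sees at most
$$\frac{3m}{B}=\frac{\delta m}{2}\le\delta(1-\delta)m$$
changes. Conditions (Q1) and (Q2) hold for every subcall, so this one is $(1-\delta)m$-quiet. ∎

**Proof of Proposition 2 (Sufficiency).**

*Running time.* Marks are not reset within a stage, so a stage contains at most $2nD$ advances. Between refreshes, each counterexample deletes a rule from one of at most $n$ lists or goes to the core learner. A stage thus receives at most $(2nD+1)(nP+M+1)=n^{O(L)}$ counterexamples.

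Each counterexample is processed in time $n^{O(L)}$, and each hypothesis is a circuit of size $n^{O(L)}$. There are at most $B^D=n^{O(L\log L)}$ stages, which gives the stated bound.

*Correctness.* Suppose that the learner never receives "yes". Then every stage fails and every call completes. The call $\mathrm{Run}(1)$ is $n$-quiet: take the whole reading order as the only interval, and note that $\rho_0$ never changes.

Applying Lemma 4 $D$ times gives a stage that is $m$-quiet with
$$m=(1-\delta)^Dn\le e^{-\delta D}n\le1<L .$$
By (Q1) and (Q2), $\rho_D$ has no corridor at any time during this stage.

Between refreshes, $\rho_D$ is fixed. By (1) and Lemma 2, the examples given to the core learner in such a period are all labeled by one width-two OBDD. By Lemma 3, there are at most $M$ of them. This stage therefore does not fail, which is a contradiction. ∎

### B.4 Theorems

**Proof of Theorem 1.** A diagram of smaller width can be padded with unused states. Every map on three states is a permutation or takes at most two values, so Proposition 2 covers $w\le3$. Proposition 1 covers $w\ge4$. An exact learner yields a PAC learner with queries, so both directions hold in both models. ∎

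**Proof of Theorem 2.** For $r\le2$, apply Proposition 2.

If $r\ge3$, then $w\ge4$, and every width-four diagram extends to a member of $\mathcal C(w,r)$. Extend each permutation by the identity on the new states. Each other map takes at most three values; extend it by sending the new states to one of those values. The new states are unreachable, so the function is unchanged, and Proposition 1 applies. ∎
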